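# The Generalized Minimum Branch Vertices Problem on Random Graphs: Sharp Threshold and Critical Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Minimum Branch Vertices problem asks for a tree that meets every cluster of a clustered graph exactly once and has as few vertices of degree at least three as possible. We study its optimal value when there are $k$ clusters of size $r$, with $n=kr$, and the edges between clusters appear independently with probability $p$. For every $c>e$ there is a constant $C$ such that, if $np\ge c$ and $rnp\ge C\log k$, then with high probability some cycle meets every cluster exactly once, so the optimum is zero. When $r/\log k\to\infty$ and $\log r=o(k)$, the threshold $e/n$ is sharp. In that range we also determine how the optimum vanishes: if $np=e^{1-\varepsilon}$ with $\varepsilon>0$ small and fixed, then with high probability the instance is feasible and its optimum is $(\varepsilon^2/4+O(\varepsilon^{5/2}))k$.

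**Keywords** Generalized network design · Branch vertices · Random graphs · Sharp threshold

**Mathematics Subject Classification** 05C80 · 05C05 · 90C35

## 1 Introduction

Given a graph whose vertices are partitioned into clusters, the *Generalized Minimum Branch Vertices* (GMBV) *problem* asks for a tree that uses exactly one vertex of each cluster and minimizes the number of vertices of degree at least three. In an optical network, these are the nodes that need a switch. Carrabs et al. [1] introduced the problem, described its feasible solutions through the notion of $v$-connection, and studied its polytope. The case of singleton clusters is due to Gargano et al. [2], and DeBiasio and Lo [3] bounded its optimum in terms of the minimum degree.

We ask how dense a random clustered network must be to need no switch, and how many switches it needs just below that density. For singleton clusters, connectivity and Hamiltonicity both appear at average degree $(1+o(1))\log n$; see [4]. Large clusters behave differently. Consider $k$ clusters of size $r$, put $n=kr$, and let $p$ be the edge probability. If $r/\log k\to\infty$ and $\log r=o(k)$, we prove that the optimum becomes zero at the constant average degree $np=e$. Just below this value the problem is still feasible, but it needs linearly many switches: at $np=e^{1-\varepsilon}$ their minimum number is $(\varepsilon^2/4+O(\varepsilon^{5/2}))k$. For smaller clusters, we locate the threshold for a zero optimum up to a constant factor.

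We know of no earlier study of this question. Anglès d'Auriac et al. [5] considered connected subgraphs meeting all colour classes of a randomly coloured random graph, without an objective on degrees. Badakhshian et al. [6] and Lengler et al. [7] studied the worst-case densities between clusters that force a feasible solution. The constant $e$ also occurs for tight Hamiltonian cycles in random hypergraphs, where Dudek and Frieze [8] obtained it by the second moment method. That method suffices here when $r\gg k$, but in general our second moment bound loses a factor $\exp(O(k/r))$. The spread lemma of Frankston et al. [9], applied directly, requires $np$ to be of order $\log k$.

We remove this loss as follows. The planting argument of Mossel et al. [10] gives a solution in which few edges are missing. Degree-preserving switchings then replace these edges by disjoint stars, which a small number of additional random edges can supply. The idea of reserving special positions in a structure, and using them to rearrange its missing part, appears in the work of Zhukovskii [11] on the square of a Hamiltonian cycle.

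Section 2 defines the model, and Sect. 3 gives the lower bounds. Section 4 estimates the overlap of two random solutions. Section 5 contains the switching argument and the main results, Theorems 5.1 and 5.2. Section 6 concludes, and the Appendix proves two auxiliary lemmas used in Sect. 5.

## 2 Definition of the Model and Notation

Let $V$ be partitioned into clusters $V_1,\dots,V_k$ of size $r$, and let $n=kr$. In the random graph $G(k,r,p)$, each pair of vertices from different clusters is an edge with probability $p$, independently of the other pairs.

A *generalized spanning tree* (*gst*) is a tree with exactly one vertex in each cluster. A *generalized tour* is a cycle with the same property. A *branch vertex* of a tree is a vertex of degree at least three. We write $z(G)$ for the minimum number of branch vertices in a *gst* of $G$, with $z(G)=\infty$ if there is no *gst*. If $G$ has a generalized tour, then $z(G)=0$.

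Both $r$ and $p$ may depend on $k$. An event holds *with high probability* (whp) if its probability tends to one as $k\to\infty$, and we assume throughout that $k$ is large. Logarithms are natural, and graphs are identified with their edge sets. The number of vertices covered by an edge set $F$ is $v(F)$. A *value* of a random object is an outcome of positive probability.

## 3 Lower Bounds

**Proposition 3.1** *Fix $0<\varepsilon\le1$, and let $G=G(k,r,p)$.*

1. *If $rnp\le(1-\varepsilon)\log k$, then whp $G$ has no gst.*
2. *If $np\le e^{1-\varepsilon}$, then whp $G$ has no generalized tour.*
3. *If $np\le e^{1-\varepsilon}$ and $\log r=o(k)$, then whp*
$$z(G)\ge\left(\frac{\varepsilon^2(2-\varepsilon)}{8+4\varepsilon\log(2/\varepsilon)}-o(1)\right)k .$$

*Proof* 1. Contracting the clusters gives a binomial random graph on $k$ vertices with edge probability at most $r^2p\le(1-\varepsilon)(\log k)/k$. This graph is disconnected whp [4].

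2. The expected number of generalized tours is at most $k!\,(rp)^k=O(\sqrt k\,e^{-\varepsilon k})$.

3. There are $(k-2)!/\prod_i(d_i-1)!$ trees on $\{1,\dots,k\}$ with degrees $d_1,\dots,d_k$. Hence, for $x>0$ and $0<w\le1$, the number of trees with at most $s$ branch vertices is at most
$$(k-2)!\,w^{-s}x^{-(k-2)}(1+x+we^x)^k .$$
Take $x=2/\varepsilon$ and $w=e^{-x}/x$. The bound is then at most
$$(k-2)!\,x^2\exp\big(s(x+\log x)+k(\varepsilon/2+\varepsilon^2/4)\big).$$
Each such tree gives $r^kp^{k-1}\le r(e^{1-\varepsilon}/k)^{k-1}$ feasible solutions in expectation. Since $(k-2)!\,(e/k)^{k-1}=O(1)$,
$$\Pr(z(G)\le s)\le O(r)\exp\big(s(x+\log x)-k(\varepsilon/2-\varepsilon^2/4)\big),$$
and the claim follows. □

## 4 Properties of Random Patterns

In this section, we construct distributions on solutions for which two independent samples rarely share many edges.

A *pattern* is a random graph $\tau$ on $\{1,\dots,k\}$, defined for all large $k$, whose values are spanning trees or Hamiltonian cycles with maximum degree at most a constant $\Delta\ge2$. Its *lift* $T$ is obtained by replacing each $i$ with an independent uniformly random vertex of $V_i$.

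Let $(\tau',T')$ be an independent copy of $(\tau,T)$. A set $F\subseteq\tau\cap\tau'$ has the same image in both lifts with probability $r^{-v(F)}$. Therefore
$$\Phi(c,r):=\mathbb E\,(1+n/c)^{|T\cap T'|}=\mathbb E\sum_{F\subseteq\tau\cap\tau'}(k/c)^{|F|}\,r^{|F|-v(F)}. \tag{1}$$

**Definition 4.1** A pattern is *$c$-admissible* if there are constants $L,r_0>0$ such that $\Phi(c,r)\le\exp(Lk/r)+o(1)$, uniformly for $r\ge r_0$.

For $t\ge1$, let $\Phi_{v,t}$ be the contribution to (1) of the forests $F$ that cover $v$ vertices and have $t$ components. Uncovered vertices do not count as components.

**Lemma 4.1** *Let $\tau$ be obtained by choosing a random graph on $k$ vertices, called its shape, and labelling it by an independent uniformly random bijection. Suppose there are constants $\alpha,\theta\ge1$ such that, for every shape and every $v$:*

(i) *the shape has at most $\alpha k\theta^v$ subtrees with $v$ vertices;*

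(ii) *every tree with $v$ vertices has at most $\alpha k\theta^v$ embeddings in the shape.*

*Then*
$$\Phi_{v,t}\le\frac{(\alpha^2ck/r)^t}{t!}\binom vt\left(\frac{\theta^2e^{v/k}}{c}\right)^v. \tag{2}$$
*Moreover, if $0<y\le1$ and $\theta^2e^y<c$, there is a constant $L$ such that, for all $r$,*
$$1+\sum_{v\le yk}\sum_{t\ge1}\Phi_{v,t}\le\exp(Lk/r). \tag{3}$$

*Proof* By (i), $\tau$ contains at most $\binom{v-1}{t-1}(\alpha k)^t\theta^v/t!$ forests of the given type. By (ii), each lies in $\tau'$ with probability at most $(\alpha k)^t\theta^v(k-v)!/k!$. Its weight in (1) is $(k/c)^{v-t}r^{-t}$. Inequality (2) now follows from
$$\log\frac{k^v(k-v)!}{k!}\le-\int_0^v\log(1-s/k)\,ds=v+(k-v)\log(1-v/k)\le\frac{v^2}{k}.$$

For (3), choose $\xi>0$ with $\zeta:=(1+\xi)\theta^2e^y/c<1$, and use $\binom vt\le(1+\xi)^v\xi^{-t}$. The double sum is at most
$$\frac{\exp(\alpha^2ck/(\xi r))-1}{1-\zeta}.$$
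By convexity, this is at most $\exp(Lk/r)-1$ with $L=\alpha^2c/(\xi(1-\zeta))$. □

### 4.1 Cycles

**Lemma 4.2** *The uniformly random Hamiltonian cycle is $c$-admissible for every $c>e$.*

*Proof* Apply Lemma 4.1 with $\alpha=2$ and $\theta=y=1$. The only term of (1) not covered by (3) is the whole cycle. It contributes $2(k/c)^k/(k-1)!\le2k(e/c)^k=o(1)$. □

### 4.2 Trees with Hubs

To go below $e$, we use branch vertices of large degree, with pendant paths of random lengths. Fix a large integer $d$, and put
$$\ell=\lceil d^{3/2}\rceil,\qquad H=\lfloor k/(d^2+\ell)\rfloor,\qquad \Delta=d+2 .$$
Start with a path on $k-Hd^2$ vertices, the *spine*. Its vertices in positions $\ell,2\ell,\dots,H\ell$ are the *hubs*. Attach to each hub $d$ pendant paths, its *legs*, which contain $d^2$ new vertices in total. Independently for each hub, the sizes of the legs form a uniformly random composition of $d^2$ into $d$ positive parts.

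Labelling this shape uniformly at random gives a pattern $\tau_d$, whose branch vertices are the $H$ hubs. We root the shape at the first vertex of the spine, so that every vertex other than a hub has at most one child.

**Lemma 4.3** *There is an absolute constant $C_1>0$ such that, for all sufficiently large $d$, the pattern $\tau_d$ is $c_d$-admissible, where*
$$c_d=\exp\big(1-2/d+C_1d^{-3/2}\big).$$

*Proof* Let $e^{1-2/d}\le c\le e$. All implied constants in this proof are absolute.

We first check the hypotheses of Lemma 4.1. A subtree with $v$ vertices contains at most $h=1+\lfloor v/\ell\rfloor$ hubs, so at most $\Delta h$ of its vertices have no child in it. Traverse it depth first, using a fixed order of the children in the shape. It is determined by its top vertex, the sets of children retained at successive hubs, and the positions of its childless vertices in the traversal. The number of subtrees is thus at most
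$$k\,2^{\Delta h}\sum_{i\le\Delta h}\binom vi\le k\,(2d)^{\Delta h}(1+1/d)^v .$$

To embed a given tree, root it and proceed from the root, whose image has $k$ choices. The children of a vertex mapped to a hub can be placed in at most $\Delta!$ ways. For any other vertex there is at most one way, or two if it is the root. Hence there are at most $2k(\Delta!)^h\le2k(2d)^{\Delta h}$ embeddings. We may therefore take
$$\alpha=2(2d)^\Delta,\qquad\theta=(1+1/d)(2d)^{\Delta/\ell},$$
and $\theta\to1$ as $d\to\infty$. Put $\xi=1/2000$. We consider three cases for the forests in (1).

*Case 1: $v\le(1-\xi)k$.* For large $d$ we have $\theta^2e^{1-\xi}<c$. By (3), these forests and the empty set contribute at most $\exp(Lk/r)$.

*Case 2: $t>k/d^2$.* For large $d$ we have $\theta^2e/c\le2$, so (2) gives $\Phi_{v,t}\le(e^2\alpha^2d^2/r)^t\,4^k$. This is at most $e^{-k}$ when $r\ge r_0(d)$. The total contribution is $o(1)$.

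*Case 3: $v>(1-\xi)k$ and $t\le k/d^2$.* Call the edges of $\tau\setminus F$ *missing*. Their number $j=k-v+t-1$ satisfies $k-v\le j\le2\xi k$. Put $Q=\lceil2k/d\rceil$, and write $\Lambda$ for any factor $\exp(O(kd^{-2}\log d))$. We fix $j$ and bound three quantities.

*(a) The number of forests $F\subseteq\tau$.* Let $U$ consist of the childless vertices of $\tau$, its hubs, and the top vertices of the components of $F$. Then $|U|\le dH+1+H+t\le Q$, and there are at most $\sum_{i\le k/d^2}\binom ki=\Lambda$ choices for $U$.

If the lower end of a missing edge is not in $U$, it has exactly one child, and the edge to this child is also missing. Thus the missing edges split into $|U|$ paths, possibly empty, one climbing from each vertex of $U$. Their lengths sum to $j$ and determine $F$. There are consequently at most $\Lambda\binom{Q+j}{j}$ forests.

*(b) The number of values of $\tau'$ containing $F$.* We first choose the degrees in $\tau'$. Its hubs and their degrees have at most $\binom kH2^H=\Lambda$ choices. Every other vertex has degree one or two. The vertices not covered by $F$ give at most $2^j$ choices. The forest $F$ has at most $2t+dH\le Q$ vertices of degree one, and at most $2j$ of them receive another edge. This gives at most $\binom{Q+2j}{2j}$ choices, and all remaining degrees are forced.

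At most $(2j-1)!!\le j^j$ graphs $\tau'\setminus F$ have the resulting degrees. The number of values is therefore at most $\Lambda(2j)^j\binom{Q+2j}{2j}$.

*(c) The largest probability $\pi$ of a value of $\tau'$.* Given the labelled tree, the compositions and the labelling are determined by the two ends of the spine and the order of the legs at each hub. Using
$$\binom{d^2-1}{d-1}=\frac1d\binom{d^2}{d}\ge\frac{d^{2d}}{4d\cdot d!}\qquad\text{and}\qquad d!\le e\sqrt d\,(d/e)^d,$$
we obtain
$$\pi\le\frac{k^2\,(d!)^H}{k!\,\binom{d^2-1}{d-1}^H}\le\frac{k^2}{k!}\big(4e^2d^2e^{-2d}\big)^H=\frac{k^2}{k!}\,\Lambda\,e^{-2dH}.$$

Each forest has weight at most $(k/c)^{k-1-j}$ in (1). We combine (a)–(c) with $\binom ab\le(ea/b)^b$, $c\le e$ and $(k/c)^{k-1}/k!\le(e/c)^k$. The forests with $j$ missing edges then contribute at most
$$k^2\Lambda\,(e/c)^ke^{-2dH}\left(\frac{2e^4(Q+j)^3}{kj^2}\right)^j,$$
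where the last factor is one for $j=0$.

If $j\ge Q$, the base of the last factor is at most $16e^4j/k\le32e^4\xi<1$. If $0<j<Q$, the factor is at most $(w/j)^{2j}\le e^w$, where $w=4e^2\sqrt{Q^3/k}=O(kd^{-3/2})$. Finally, $2dH=2k/d-O(kd^{-3/2})$. Summing over $j$, Case 3 contributes at most
$$k^3\exp\Big(k\big(\log(e/c)-2/d+C_2d^{-3/2}\big)\Big)$$
for an absolute constant $C_2>0$.

Take $C_1=C_2+1$. For large $d$, the number $c_d$ lies in $[e^{1-2/d},e]$, and the last bound is $o(1)$ at $c=c_d$. □

## 5 Threshold Analysis

When $r\ll k$, the second moment method applied to an admissible pattern only guarantees a solution with probability $\exp(-O(k/r))$. The next result raises this probability to $1-o(1)$, at the price of an arbitrarily small increase in the average degree.

**Proposition 5.1** *Let $\tau$ be a $c_0$-admissible pattern, and let $c>c_0$. There is a constant $C$ such that, if $r\ge C\log k$, then whp $G(k,r,c/n)$ contains a connected subgraph that has exactly one vertex in each cluster and has the degree sequence of a value of $\tau$.*

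Such a subgraph is a *gst* if $\tau$ is a tree, and a generalized tour if $\tau$ is a cycle.

*Proof* Suppose first that $r\ge k\log k$, and let $G=G(k,r,c/n)$. The variable
$$Z=\sum_{S\subseteq G}\Pr(T=S)\,(n/c)^{|S|}$$
has mean one, and $\mathbb EZ^2=\mathbb E(n/c)^{|T\cap T'|}\le\Phi(c_0,r)\le1+o(1)$. Hence $Z>0$ whp.

From now on, let $C\log k\le r<k\log k$, with $C\ge1$. Fix $c_0<c_1<c_2<c$, and let $\eta=\min\{1/2,(c-c_2)/3\}$. Implied constants may depend on these numbers and on $\Delta$, but not on $C$. Put
$$A=(r/\log k)^{1/(2\Delta)},\qquad N=\lceil Ak/r\rceil,\qquad q=2\Delta N/k .$$
Then $N=o(k)$ and $Ak/r\ge k^{1/(2\Delta)}/\log k\to\infty$. Define $p_B$, $p_R$ and $K$ by
$$p_B=\frac{c_2}{n},\qquad\frac1{p_B}+\frac{q^2}{p_R}=\frac n{c_1},\qquad K=\max\Big\{1,\frac{2n^2p_R}{N}\Big\}.$$
These definitions give
$$p_R=O\big(A^2/(r^2n)\big),\qquad K=O(A). \tag{4}$$
Let $G_B=G(k,r,p_B)$ and $G_R=G(k,r,p_R)$ be independent graphs, coloured blue and red. The blue graph will be part of the final random graph. The red graph is only auxiliary.

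*Step 1: a solution with few missing edges.* By a greedy choice, every value of $T$ has a matching with at least $k/(2\Delta)$ edges. Fix one for each value, colour $N$ uniformly chosen edges of it red, and colour all other edges of $T$ blue. Denote the coloured lift by $\hat T$. It is independent of $G_B$ and $G_R$, and, given $T$, any $i$ prescribed edges are all red with probability at most $q^i$.

We apply Lemma A.1 on the set of coloured edges, with $W=G_B\cup G_R$. Call two coloured lifts a *bad pair* if they share more than $N/8$ edges, ignoring colours. In the notation of that lemma,
$$\frac1{p(\hat T\cap\hat T')}\le\prod_{f\in T\cap T'}\left(\frac1{p_B}+\frac{\mathbf 1[f\text{ is red in both}]}{p_R}\right).$$
Expanding the product shows that its expectation, given $T$ and $T'$, is at most $(n/c_1)^{|T\cap T'|}$. The quantity $\delta$ of the lemma therefore satisfies
$$\delta\le(c_0/c_1)^{N/8}\,\Phi(c_0,r)\le(c_0/c_1)^{N/8}\big(e^{LN/A}+o(1)\big).$$
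Since $A\ge C^{1/(2\Delta)}$ and $N\to\infty$, we have $\delta=o(1)$ if $C$ is large.

Thus the following event $\mathcal E$ holds whp: some value $S$ of $\hat T$ lies in $W\cup\hat T$ and shares at most $N/8$ uncoloured edges with $T$. By Markov's inequality, whp $G_B$ satisfies $\Pr(\mathcal E\mid G_B)\ge1/2$. We fix such a graph $G_B$.

On $\mathcal E$, select $S$ by a fixed rule, and let $F$ be the set of uncoloured edges common to $S$ and $T$. Outside $F$, the blue edges of $S$ lie in $G_B$ and its red edges lie in $G_R$.

*Step 2: switching.* Two vertex-disjoint edges of a tree or cycle are the first and last edges of a path $u,u',\dots,a,b$. Replacing $\{u,u'\}$ and $\{a,b\}$ by $\{u,a\}$ and $\{u',b\}$ gives again a tree or cycle, with the same degrees. We call this operation a *switching*.

The red edges of $S$ form a matching, so at least $3N/4$ of them are vertex-disjoint from $F$. Choose a uniformly random injection $\psi$ from $F$ to these edges. In a fixed order, switch each $f\in F$ with $\psi(f)$. The result $S^*$ is connected and has the same vertices and degrees as $S$.

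For a vertex $u$ covered by $F$, let $X_u$ be its set of new neighbours. These sets are pairwise disjoint, and $1\le|X_u|\le\Delta$.

Let $\Omega$ consist of all possible edges and all *stars* $(u,X)$, where $X$ is a set of between $1$ and $\Delta$ vertices outside the cluster of $u$. Let $D\subseteq\Omega$ consist of the stars $(u,X_u)$ and the red edges of $S$ outside $F\cup\psi(F)$. Then $|D|\le2N\le k$. Every edge of $S^*$ lies in $G_B$, is an element of $D$, or belongs to a star of $D$.

*Step 3: the set $D$ is spread.* Let $J\subseteq\Omega$ consist of stars $(u_1,X_1),\dots,(u_s,X_s)$ and $h$ edges, and put $m=\sum_i|X_i|$. We claim that
$$\Pr(\mathcal E\text{ holds and }J\subseteq D\mid G_B)\le r^{-s}(\Delta K/n)^m\,p_R^{\,h}. \tag{5}$$
We may assume that the $u_i$ lie in distinct clusters and that the $X_i$ are disjoint, since otherwise the probability is zero. All the $u_i$ must be vertices of $T$, which has probability $r^{-s}$. Condition on such a value of $\hat T$.

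Suppose that $J\subseteq D$. For $a\in X_i$, let $f(a)\in F$ be the edge whose switching created $\{u_i,a\}$. It is an edge of $T$ incident to $u_i$, so there are at most $\Delta^m$ possibilities for the map $a\mapsto f(a)$. Since $a$ is an end of $\psi(f(a))$, every nonempty fibre of this map has size one or two. Let there be $m_1$ and $m_2$ fibres of these sizes, so that $m=m_1+2m_2$.

A fibre of size two determines its red edge $\psi(f(a))$, while a fibre of size one leaves at most $n$ possibilities. Fix the map and these red edges. Together with the $h$ edges of $J$, they must be $m_1+m_2+h$ distinct edges of $G_R$, which has probability $p_R^{m_1+m_2+h}$. Given also $G_R$, the set $F$ is determined. The injection $\psi$ then takes the prescribed values with probability at most $(2/N)^{m_1+m_2}$, because $3N/4-|F|\ge N/2$. Each map therefore contributes at most
$$p_R^{\,h}\,(2np_R/N)^{m_1}(2p_R/N)^{m_2}\le p_R^{\,h}(K/n)^m,$$
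which proves (5).

Conditioning on $\mathcal E$ at most doubles probabilities. Under this conditioning, $\Pr(J\subseteq D)\le\prod_{x\in J}\sigma_x$ for all $J$, where
$$\sigma_{(u,X)}=\frac2r\Big(\frac{\Delta K}{n}\Big)^{|X|}\quad\text{for stars},\qquad\sigma_f=2p_R\quad\text{for edges}.$$

*Step 4: completing the solution.* Take a random digraph in which each arc between different clusters appears independently with probability $\eta/n$. Take also an independent graph $G'=G(k,r,\eta/n)$. Since $c_2+3\eta\le c$, we can couple $G(k,r,c/n)$ so that it contains $G_B$, $G'$ and the underlying graph of the digraph.

Let $Y\subseteq\Omega$ consist of the edges of $G'$ and the stars $(u,X)$ for which $X$ is exactly the set of out-neighbours of $u$. Partition $\Omega$ into groups: the stars with a given centre form one group, and each edge forms its own group. Both $D$ and $Y$ contain at most one element of each group, and $Y$ is independent across groups.

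A star $(u,X)$ lies in $Y$ with probability at least $(\eta/n)^{|X|}(1-\eta/n)^n\ge\frac12(\eta/n)^{|X|}$. By (4) and $r=A^{2\Delta}\log k$,
$$\frac{\sigma_x\log k}{\Pr(x\in Y)}=\begin{cases}O(A^{-\Delta})=O(C^{-1/2})&\text{if $x$ is a star},\\ O(A^2(\log k)/r^2)=O(1/r)&\text{if $x$ is an edge}.\end{cases}$$
For large $C$, Lemma A.2 shows that $Y$ contains a value of $D$ with probability at least $1-1/k$. The corresponding graph $S^*$ then lies in $G(k,r,c/n)$. □

**Theorem 5.1** *For every $c>e$ there is a constant $C$ such that, if $np\ge c$ and $rnp\ge C\log k$, then whp $G=G(k,r,p)$ has a generalized tour. In particular, whp $z(G)=0$.*

*Proof* By Lemma 4.2, the uniformly random cycle is $c_0$-admissible for some $c_0<c$. Let $C'$ be the constant given by Proposition 5.1, and put $C=2cC'$ and $m=\lfloor np/c\rfloor\ge1$. Then $mr\ge rnp/(2c)\ge C'\log k$, so whp $G(k,mr,c/(mn))$ has a generalized tour.

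Partition each cluster of this graph, in advance, into $r$ blocks of size $m$, and contract the blocks. Generalized tours are preserved. The contracted graph is distributed as $G(k,r,p')$ with $p'\le m^2c/(mn)\le p$, and the theorem follows by monotonicity. □

**Remark 5.1** Suppose that $\log r=o(k)$. By Theorem 5.1 and Proposition 3.1, the threshold for $z(G)=0$ has order $\max\{1/n,(\log k)/(rn)\}$. If also $r/\log k\to\infty$, then $e/n$ is a sharp threshold, both for $z(G)=0$ and for $z(G)=o(k)$. For the existence of a generalized tour, the same thresholds hold without the assumption $\log r=o(k)$.

We now determine the optimum just below the threshold.

**Theorem 5.2** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. For every fixed $0<\varepsilon<\varepsilon_0$ there is a constant $C$ such that, if $np=e^{1-\varepsilon}$, $r\ge C\log k$ and $\log r=o(k)$, then whp $G=G(k,r,p)$ has a gst and*
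$$\left|\frac{z(G)}{k}-\frac{\varepsilon^2}{4}\right|\le C_0\,\varepsilon^{5/2}.$$

*Proof* Proposition 3.1 gives $z(G)/k\ge\varepsilon^2/4-O(\varepsilon^3\log(1/\varepsilon))$ whp, which implies the lower bound.

For the upper bound, let $d=\lfloor2/\varepsilon-3C_1\varepsilon^{-1/2}\rfloor$. For small $\varepsilon$ we have $d\ge1/\varepsilon$ and $2/d\ge\varepsilon+\frac32C_1\varepsilon^{3/2}$. Hence $2/d-C_1d^{-3/2}>\varepsilon$, that is, $c_d<e^{1-\varepsilon}$. By Lemma 4.3 and Proposition 5.1, whp $G$ has a *gst* with the degree sequence of a value of $\tau_d$. Its number of branch vertices is
$$H\le k/d^2=\big(\varepsilon^2/4+O(\varepsilon^{5/2})\big)k. \qquad\square$$

## 6 Conclusions

For random instances with $r/\log k\to\infty$ and $\log r=o(k)$, the GMBV optimum becomes zero at average degree $e$. As the average degree $c$ increases to $e$, the minimum proportion of branch vertices is asymptotic to $(e-c)^2/(4e^2)$. This value is attained, to first order, by trees whose branch vertices all have degree about $2e/(e-c)$.

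We have not determined the optimum far below $e$, the average degree at which the problem first becomes feasible, or the sharp threshold constant for general $r=O(\log k)$. The proofs establish existence only, and we leave open whether such trees can be found in polynomial time.

## Appendix

This Appendix contains the two lemmas used in Proposition 5.1. The first is the planting argument of [10], stated for unequal probabilities.

**Lemma A.1** *Let $W$ contain each element $x$ of a finite set independently with probability $p_x\in(0,1)$, and put $p(S)=\prod_{x\in S}p_x$. Let $T,T'$ be independent, identically distributed random subsets, independent of $W$. Declare some pairs of subsets bad, and let*
$$\delta=\mathbb E\,\frac{\mathbf 1[(T,T')\text{ is bad}]}{p(T\cap T')}.$$
*With probability at least $1-2\sqrt\delta$, some value $S$ of $T$ satisfies $S\subseteq W\cup T$ and $(T,S)$ is not bad.*

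*Proof* Put $Z(U)=\sum_{S\subseteq U}\Pr(T=S)/p(S)$. For $S\subseteq U$ we have $\Pr(W\cup S=U)=\Pr(W=U)/p(S)$. Hence $\Pr(W\cup T=U)=Z(U)\Pr(W=U)$, and so
$$\Pr\big(Z(W\cup T)\le\sqrt\delta\big)\le\sqrt\delta .$$
Let $Z'$ be the part of the sum $Z(W\cup T)$ coming from the sets $S$ for which $(T,S)$ is bad. Since $\Pr(S\subseteq W\cup T\mid T)=p(S\setminus T)$, we have $\mathbb EZ'=\delta$, and thus $\Pr(Z'>\sqrt\delta)\le\sqrt\delta$. Outside these two events, $Z(W\cup T)>Z'$, which gives the required set. □

We use the spread lemma of Frankston et al. [9] in the following form. The error bound follows from Bell [12, Theorem 3].

**Theorem A.1** *There is an absolute constant $K_0$ with the following property. Let $k\ge2$, and let $D$ be a random subset of a finite set with $|D|\le k$ and $\Pr(J\subseteq D)\le\sigma^{|J|}$ for every $J$. Select each element independently with probability $K_0\sigma\log k\le1$. Then the selected set contains a value of $D$ with probability at least $1-1/k$.*

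The next lemma follows by duplicating elements and then applying a replacement argument in the style of McDiarmid [13].

**Lemma A.2** *Let a finite set $\Omega$ be partitioned into groups. Let $D$ and $Y$ be random subsets, each containing at most one element of every group, with $|D|\le k$ and $Y$ independent across groups. Suppose there are numbers $\sigma_x>0$ such that*
$$\Pr(J\subseteq D)\le\prod_{x\in J}\sigma_x\quad\text{for all }J\subseteq\Omega,\qquad\Pr(x\in Y)\ge2K_0\sigma_x\log k\quad\text{for all }x\in\Omega .$$
*Then $Y$ contains a value of $D$ with probability at least $1-1/k$.*

*Proof* Let $\sigma=\min_x\sigma_x$, and make $\lceil\sigma_x/\sigma\rceil$ copies of each $x$. Replacing each element of $D$ by an independent uniformly random copy gives a random set to which Theorem A.1 applies. Project the selected copies back to $\Omega$. We obtain a set $Y_0$ that contains each $x$ independently, with probability at most $2K_0\sigma_x\log k$, and that contains a value of $D$ with probability at least $1-1/k$.

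Now replace $Y_0$ by an independent $Y$, one group at a time, and condition on the current set outside the group being replaced. Either that part already contains a value of $D$, or a value is obtained exactly when the set meets a certain subset $U$ of the group. Here we use that a value of $D$ has at most one element in the group. Since
$$\Pr(Y_0\cap U\ne\emptyset)\le\sum_{x\in U}\Pr(x\in Y)=\Pr(Y\cap U\ne\emptyset),$$
no replacement decreases the probability of containing a value of $D$. □

## References

1. Carrabs, F., Cerulli, R., D'Ambrosio, C., Laureana, F.: The generalized minimum branch vertices problem: properties and polyhedral analysis. J. Optim. Theory Appl. **188**, 356–377 (2021)
2. Gargano, L., Hell, P., Stacho, L., Vaccaro, U.: Spanning trees with bounded number of branch vertices. In: ICALP 2002, pp. 355–365. Springer, Berlin (2002)
3. DeBiasio, L., Lo, A.: Spanning trees with few branch vertices. SIAM J. Discrete Math. **33** (2019). arXiv:1709.04937
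4. Bollobás, B.: Random Graphs, 2nd edn. Cambridge University Press, Cambridge (2001)
5. Anglès d'Auriac, J.-A., Cohen, N., El Maftouhi, H., Harutyunyan, A., Legay, S., Manoussakis, Y.: Connected tropical subgraphs in vertex-colored graphs. Discrete Math. Theor. Comput. Sci. **17**(3), 327–348 (2016)
6. Badakhshian, L., Falgas-Ravry, V., Sharifzadeh, M.: On density conditions for transversal trees in multipartite graphs. Electron. J. Combin. **31**(4) (2024)
7. Lengler, J., Martinsson, A., Petrova, K., Schnider, P., Steiner, R., Weber, S., Welzl, E.: On connectivity in random graph models with limited dependencies. arXiv:2305.02974 (2023)
8. Dudek, A., Frieze, A.: Tight Hamilton cycles in random uniform hypergraphs. Random Struct. Algorithms **42**(3), 374–385 (2013)
9. Frankston, K., Kahn, J., Narayanan, B., Park, J.: Thresholds versus fractional expectation-thresholds. Ann. of Math. **194**(2), 475–495 (2021)
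10. Mossel, E., Niles-Weed, J., Sun, N., Zadik, I.: A second moment proof of the spread lemma. arXiv:2209.11347 (2022)
11. Zhukovskii, M.: Sharp thresholds for spanning regular subgraphs. arXiv:2502.14794 (2025)
12. Bell, T.: The Park–Pham theorem with optimal convergence rate. arXiv:2210.03691 (2023)
13. McDiarmid, C.: Clutter percolation and random graphs. Math. Program. Stud. **13**, 17–25 (1980)
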